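\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Ee}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Policy Gradients for Law-Invariant Dynamic Convex Risk Measures\\ without a Risk Envelope Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a policy gradient theorem for law-invariant dynamic convex risk measures that assumes nothing about the form or smoothness of the risk envelope or the penalty. It holds on Borel spaces and allows unbounded costs and scores. The gradient, wherever it exists, is given by a likelihood-ratio formula with no constraint or penalty terms. The same formula produces every Clarke subgradient, and it describes the subdifferential exactly when the one-step costs-to-go have connected support. No further regularity holds in general: up to scaling and an additive constant, every Lipschitz function on a cube is a value function. We also give a finite-sample stationarity guarantee for an actor-critic algorithm with nested simulation.
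\end{abstract}

\noindent\textbf{Keywords:} Reinforcement Learning, Dynamic Risk Measures, Policy Gradient, Clarke Subdifferential, Actor-Critic Algorithm

\section{Introduction}

In reinforcement learning (RL), an agent improves a policy using the costs it observes. An agent who cares about rare large losses may apply a \emph{convex risk measure} at each period to the current cost plus the risk that remains. The resulting criterion is time-consistent. To optimize it over a parametric class, such as neural network policies, one needs its gradient.

\citet{CJ21} give a recursive formula for this gradient, extending the coherent case of \citet{Tamar15}. They assume that the \emph{risk envelope} is described by finitely many constraints, each twice differentiable in the transition probabilities, and that the score of the policy is bounded. Their formula contains the Lagrange multipliers, the derivatives of the constraints and the derivative of the penalty. The axioms of a risk measure provide no such description, and Gaussian policies have unbounded scores. Moreover, the formula is stated for every parameter and every saddle-point, although the value function need not be differentiable even for the conditional value-at-risk (CVaR); see Section~\ref{ssec:cvar}.

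In this paper, law invariance replaces the assumption on the envelope. Our contributions are the following: (i) we prove a gradient formula in which all multiplier, constraint and penalty terms are replaced by one scalar function of the cost-to-go, and we identify what it computes at points of nondifferentiability (Theorem~\ref{thm:main}); (ii) we prove an exact one-step recursion at almost every parameter, with no condition on supports or on uniqueness of dual optimizers (Theorem~\ref{thm:ae}); (iii) under boundedness and density conditions, we bound the stationarity error of an \emph{actor-critic} algorithm, with constants polynomial in the horizon (Theorem~\ref{thm:alg}); and (iv) we show that value functions can be arbitrary Lipschitz functions, so that the qualifications in the first two results cannot be dropped (Theorem~\ref{thm:sharp}).

Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:rl} and~\ref{sec:risk} fix notation. The gradient theorems are in Section~\ref{sec:setup} and the algorithm is in Section~\ref{sec:alg}. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:discussion} discusses limitations.

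\section{Related Work}\label{sec:related}

When the risk measure acts on both the action and the next state, the general gradient formulae we know of rely on a \emph{smoothly constrained envelope} \citep{Tamar15,CJ21,Huang21}. Under this assumption, \citet{Huang21} study convergence for coherent risk and show that stationary policies can be suboptimal. Other results treat \emph{particular families}, such as spectral risk measures \citep{CJC23} and robust distortion risk measures \citep{CJ24}.

A second line of work applies the risk measure, or a worst case, \emph{to the next state only} and averages over actions \citep{Zhang24,Luo26}. In that setting, \citet{Hafsi26} obtain recursions for directional derivatives under Wasserstein ambiguity, on finite spaces and, with stability conditions, on compact ones. There the policy does not change the probability measure inside the risk measure. Here it does, and directional derivatives may fail to exist.

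In the \emph{static} case, \citet{KSZ15} and \citet{GKS16} differentiate law-invariant coherent risk measures with respect to the distribution, under conditions on that distribution. The one-step integral \eqref{eq:A} below is the derivative found in these works, and \citet{VP21} use it for policy gradients with smooth distortions. The condition that optimal spectra be continuous at jumps of the quantile function appears in \citet{GKS16}. We treat nested convex risk measures, for which the random variable and the probability measure move together, and parts (i) and (ii) of our main theorem need no such condition.

We borrow several other ideas. Our potentials are the Kantorovich potentials of maximal correlation risk measures \citep{Rusch06}, and play the role of the local utilities of \citet{Machina82}. Our telescoping argument follows the performance difference lemma of \citet{KL02}. Sampling states from reweighted transitions goes back to \citet{Tamar15}, and the last step of our convergence proof is the Moreau envelope argument of \citet{DD19}.

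\section{Reinforcement Learning}\label{sec:rl}

Let the state space $\mathcal S$ and action space $\mathcal A$ be standard Borel. Let $P(\mathrm ds'|s,a)$ be a transition kernel and $c(s,a,s')$ a Borel cost. Episodes have $T$ periods and start at a fixed state $s_0$. Time may be part of the state.

A \emph{policy} has a Borel density $\pi^\theta(a|s)$ with respect to a $\sigma$-finite measure $\mu$, where $\theta$ lies in an open set $\Theta\subset\R^d$. Its \emph{score} is $\sigma^\theta(s,a)=\nabla_\theta\log\pi^\theta(a|s)$, set to zero where the density vanishes. A transition $x=(a,s')$ from $s$ has law
\[
\PP_s^\theta(\mathrm da,\mathrm ds')=\pi^\theta(a|s)\,\mu(\mathrm da)\,P(\mathrm ds'|s,a),
\]
with expectation $\E_s^\theta$. We write $\PP^\theta$ and $\E^\theta$ for the whole trajectory, $x_t=(a_t,s_{t+1})$, and $\Ff_t$ for the $\sigma$-algebra of the history up to $s_t$.

\section{Risk Measures}\label{sec:risk}

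\subsection{Static Setting}

Fix $p\in[1,\infty]$, and let $q$ denote the conjugate exponent.

\begin{definition}
A map $\rho:L^p(0,1)\to\R$ is \emph{admissible} if it is law-invariant, monotone, translation invariant and convex, with $\rho(0)=0$. If $p=\infty$, we also require continuity under bounded a.s.\ convergence.
\end{definition}

For $p=\infty$, the extra requirement says exactly that the supremum in the dual representation is always attained by a density \citep{JST06}. By law invariance, $\rho$ acts on variables on any probability space. We write $\rho(Y;\PP)$ to display the measure. Replacing $p$ by $2p$, we may and do assume that
\begin{equation}\label{eq:cont}
Y_n\to Y\text{ in law},\quad \sup_n\|Y_n\|_p<\infty\quad\Longrightarrow\quad\rho(Y_n)\to\rho(Y).
\end{equation}
Indeed, the quantile functions converge a.e. For finite $p$ they therefore converge in the original $L^p$, on which $\rho$ is continuous \citep[Chapter~6]{SDR14}. By tightness, \eqref{eq:cont} implies that $\rho$ is bounded on balls.

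The \emph{penalty} of a probability density $\xi$ is $\rho^*(\xi)=\sup\{\E[\xi Y]-\rho(Y):Y\text{ bounded}\}$. If it is finite, then $\xi\in L^q$. We call $\xi$ \emph{optimal} for $Z$ if its penalty is finite and $\rho(Z)=\E[\xi Z]-\rho^*(\xi)$. Optimal densities exist and are exactly the subgradients of $\rho$ at $Z$, and
\begin{equation}\label{eq:max}
\lim_{\tau\downarrow0}\frac{\rho(Z+\tau Y)-\rho(Z)}{\tau}=\max_{\xi\text{ optimal for }Z}\E[\xi Y];
\end{equation}
see \citet[Chapter~6]{SDR14} and \citet[Section~4.2]{FS16}.

Let $q_Y$ be the right-continuous quantile function of $Y$. A \emph{spectrum} is a nondecreasing right-continuous $\gamma:[0,1)\to[0,\infty)$ with integral one. In particular, $\gamma(u)(1-u)\le1$. The spectrum of a density $\xi$ is $q_\xi$. Following \citet{Kusuoka01}, define
\begin{gather*}
\psi_\gamma(u)=\int_{1-u}^1\gamma(v)\dd v,\qquad
R_\gamma(Y)=\int_0^1\gamma\, q_Y\dd u=\int_\R\big(\psi_\gamma(\PP(Y>z))-\one_{z<0}\big)\dd z,\\
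\beta(\gamma)=\sup\{R_\gamma(Y)-\rho(Y):Y\in L^\infty(0,1)\}.
\end{gather*}
If $\beta(\gamma)$ is finite, then $\gamma\in L^q$ and $\rho\ge R_\gamma-\beta(\gamma)$ on $L^p$.

If $\xi$ has spectrum $\gamma$, then $\rho^*(\xi)=\beta(\gamma)$. One direction is the Hardy--Littlewood inequality $\E[\xi Y]\le R_\gamma(Y)$. For the other, write $\xi=\gamma(U)$ with $U$ uniform on an extended space, and test $\rho^*$ with $\E[q_Y(U)|\xi]$. This works because conditioning does not increase $\rho$ \citep[Section~4.5]{FS16}.

It follows that an optimal $\xi$ satisfies $\E[\xi Z]=R_\gamma(Z)$. By the equality case of the Hardy--Littlewood inequality,
\begin{equation}\label{eq:comon}
(\xi,Z)\text{ has the law of }(\gamma(U),q_Z(U)).
\end{equation}

\begin{definition}
Let $\xi$ be optimal for $Z$, with spectrum $\gamma$. Let $F$ be the distribution function of $Z$ and $I=\{z:0<F(z)<1\}$. A \emph{slope} is a Borel function $k$ that vanishes outside $I$ and satisfies
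\begin{equation}\label{eq:slope}
\gamma\big(F(z)-\big)\le k(z)\le\gamma\big(F(z)\big)\quad\text{for a.e. }z\in I,
\end{equation}
where $\gamma(u-)$ is the left limit. Its \emph{potential} is $\varphi(y)=\int_{z_0}^yk(z)\dd z$, with $z_0=q_Z(1/2)$.
\end{definition}

By \eqref{eq:comon}, condition \eqref{eq:slope} is equivalent to
\begin{equation}\label{eq:sign}
(\xi-k(z))(Z-z)\ge0\quad\text{a.s., for a.e. }z\in I.
\end{equation}
Since $k\le2$ to the left of $z_0$, this gives $|\varphi(Z)|\le(\xi+2)|Z-z_0|$. A spectrum has countably many jumps, so slopes can differ, up to null sets, only on gaps in the support of $Z$. If the support is an interval, the slope is $\gamma\circ F$ on $I$.

\subsection{Dynamic Setting}

Given one-step risk measures $\rho_0,\dots,\rho_{T-1}$, we use the Markov dynamic risk measure of \citet{Rusz10}. The \emph{value function} and the \emph{cost-to-go} are defined by $V_T=0$ and
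\[
Z_t^\theta=c(s,a,s')+V_{t+1}(s';\theta),\qquad V_t(s;\theta)=\rho_t\big(Z_t^\theta;\PP_s^\theta\big).
\]

\section{Problem Setup}\label{sec:setup}

The agent minimizes $J(\theta)=V_0(s_0;\theta)$. The initial period and state are arbitrary, so results on $J$ apply to each $V_t(s;\cdot)$.

\begin{assumption}\label{as:basic}
Each $\rho_t$ is admissible. For each $(s,a)$, the map $\theta\mapsto\pi^\theta(a|s)$ is either identically zero, or positive and continuously differentiable.
\end{assumption}

\begin{assumption}\label{as:mom}
For every closed ball $K\subset\Theta$ there are a Borel function $w:\mathcal S\to[1,\infty)$ and constants $C_j$ such that
\[
e(s,x):=w(s')+|c(s,a,s')|+\sup_{\theta\in K}|\sigma^\theta(s,a)|
\quad\text{satisfies}\quad
\|e^j\|_{L^p(\PP_s^\theta)}\le C_j\,w(s)^{C_j}
\]
for all $j\ge1$, $s\in\mathcal S$ and $\theta\in K$. If $w$ is unbounded, then also $\rho_t(Y)\le C(1+\|Y\|_p)^C$ for some $C$.
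\end{assumption}

With bounded costs and scores, Assumption~\ref{as:mom} holds with $w=1$ for \emph{all} admissible risk measures. For $p<\infty$, it also accommodates Gaussian policies and dynamics with costs of polynomial growth. The growth condition on $\rho_t$ is automatic for coherent risk measures.

A \emph{dual process} at $\theta$ is a sequence $\xi=(\xi_t)$ of Borel functions of the history and of $x_t$ such that, for $\PP^\theta$-a.e.\ history, $\xi_t$ is optimal for $Z_t^\theta$ under $\rho_t$ and $\PP^\theta_{s_t}$. Let $k=(k_t)$ be corresponding slopes, jointly measurable in the history and $z$, with potentials $\varphi_t$. Set $g_T=0$ and
\begin{equation}\label{eq:rec}
g_t=\E^\theta\Big[\varphi_t(Z_t^\theta)\,\nabla_\theta\log\pi^\theta(a_t|s_t)+\xi_t\,g_{t+1}\Bigm|\Ff_t\Big].
\end{equation}
Let $\Gg(\theta,\xi)$ be the set of values of $g_0$ over all slopes, and let $\Gg(\theta)=\bigcup_\xi\Gg(\theta,\xi)$.

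The \emph{Clarke subdifferential} $\partial J(\theta)$ of a locally Lipschitz function is the convex hull of all limits of $\nabla J(\theta_n)$ with $\theta_n\to\theta$. It contains every Fr\'echet subgradient, and its support function bounds the upper directional derivatives \citep[Chapter~2]{Clarke83}.

\begin{theorem}[Gradient and subdifferential]\label{thm:main}
Let Assumptions~\ref{as:basic} and~\ref{as:mom} hold. Then $J$ is locally Lipschitz, and each $\Gg(\theta)$ is nonempty, convex and compact. Moreover:
\begin{enumerate}
\item[(i)] Whenever $J$ is differentiable at $\theta$, and hence for a.e.\ $\theta$, every dual process has slopes for which
\[
\nabla J(\theta)=g_0=\E^\theta\Bigg[\sum_{t=0}^{T-1}\xi_0\cdots\xi_{t-1}\,\varphi_t(Z_t^\theta)\,\nabla_\theta\log\pi^\theta(a_t|s_t)\Bigg].
\]
\item[(ii)] At every $\theta$, we have $\partial J(\theta)\subset\Gg(\theta)$.
\item[(iii)] Suppose that every dual process at $\theta$ has a.e.\ unique slopes. This is the case if, for each $t$, the conditional law of $Z_t^\theta$ given $s_t$ a.s.\ has connected support. Then $\partial J(\theta)=\Gg(\theta)$, every element is a Fr\'echet subgradient, and
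\[
\lim_{\tau\downarrow0}\frac{J(\theta+\tau h)-J(\theta)}{\tau}=\max_{g\in\Gg(\theta)}g\cdot h,\qquad h\in\R^d.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on a closed ball $K\subset\Theta$ centered at the parameter of interest. The symbol $W(s)$ denotes a bound $Cw(s)^C$, with a constant that may change. A function is \emph{moderate} if it is bounded by $Ce^C$. Constants do not depend on $s$ or on $\theta\in K$.

Let $\Gamma_s$ be the set of spectra of densities that are optimal for a moderate variable under some $\rho_t$ and some $\PP_s^\theta$, $\theta\in K$. Here the constant in ``moderate'' is fixed large enough for the finitely many families of variables used below. We first prove two lemmas.

\begin{lemma}\label{lem:bounds}
\begin{enumerate}
\item[(a)] If $\theta_n\to\theta$ and moderate functions $f_n$ converge a.s.\ to $f$, then $\E_s^{\theta_n}f_n\to\E_s^\theta f$. For moderate $f$, the map $\theta\mapsto\E_s^\theta f$ is $C^1$ with gradient $\E_s^\theta[f\sigma^\theta]$. In particular, $\E_s^\theta\sigma^\theta=0$.
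\item[(b)] $V_t$ is Borel in $s$ and continuous in $\theta$, with $|V_t(s;\theta)|\le W(s)$. Thus $Z_t^\theta$ is moderate.
\item[(c)] Every $\gamma\in\Gamma_s$ satisfies $\|\gamma\|_q\le W(s)$. For each $r$,
\[
\omega_r(u):=\sup\{\psi_\gamma(u):\gamma\in\Gamma_s,\ w(s)\le r\}\longrightarrow0\quad\text{as }u\downarrow0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
(a) By Scheff\'e's lemma, $\PP_s^{\theta_n}\to\PP_s^\theta$ in total variation. Truncation and the moment bounds give the first claim. For the second, integrate $\nabla\pi^\theta=\pi^\theta\sigma^\theta$ along a segment, apply Fubini's theorem, and use the first claim for continuity.

(b) The function $\bar\rho(r)=\max_t\sup_{\|Y\|_p\le r}|\rho_t(Y)|$ is finite. By Assumption~\ref{as:mom} and $\rho_t(Y)\ge-\rho_t(-Y)$, the quantity $\bar\rho(W(s))$ has a bound of the form $W(s)$. Backward induction now gives the bound on $V_t$, and gives continuity by (a) and \eqref{eq:cont}. For measurability, the quantile function of $Z_t^\theta$ is a Borel function of $s$ with values in $L^1(0,1)$, and $\rho_t$ is $L^1$-continuous on balls of $L^p$.

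(c) If $\xi$ is optimal for $Y$ and $\|Y'\|_p\le1$, then
\[
\E[\xi Y']\le\rho_t(Y+Y')-\rho_t(Y)\le2\bar\rho(\|Y\|_p+1).
\]
Hence $\|\gamma\|_q\le W(s)$, and so $\beta_t(\gamma)=\E[\xi Y]-\rho_t(Y)\le W(s)$. Finally, $n\psi_\gamma(u)\le\beta_t(\gamma)+\rho_t(n\one_{(0,u)})$. Divide by $n$, let $u\downarrow0$ using \eqref{eq:cont}, and then let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:measure}
Let $Y$ be moderate and let $\gamma$ be a spectrum with $\|\gamma\|_q\le W(s)$. Put $F(z)=\PP_s^\theta(Y\le z)$, $D(z)=\E_s^\theta[\one_{Y>z}\sigma^\theta]$ and
\begin{equation}\label{eq:A}
A_s(\theta,Y,\gamma)=\int_\R\gamma(F(z))\,D(z)\dd z,
\end{equation}
where the integrand is zero if $F(z)\in\{0,1\}$. Then
\begin{equation}\label{eq:dom}
\gamma(F(z))\,|D(z)|\le W(s)\min\Big\{\frac1{1+z^2},\ \psi_\gamma(1-F(z))^{1/2}\Big\}.
\end{equation}
For $\theta,\theta'\in K$, with $\Delta=\theta'-\theta$,
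\begin{equation}\label{eq:ftc}
R_\gamma(Y;\PP_s^{\theta'})-R_\gamma(Y;\PP_s^\theta)=\Delta\cdot\int_0^1A_s(\theta+\tau\Delta,Y,\gamma)\dd\tau.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
Write $Y=q_Y(U)$ on an extended space. Then $\{Y>z\}=\{U>F(z)\}$ a.s., and $\gamma(F(z))\le\gamma(U)$ on this event. The score has mean zero, so $D=F\,\E[\one_{Y>z}\sigma^\theta]-(1-F)\,\E[\one_{Y\le z}\sigma^\theta]$. Therefore
\[
\gamma(F)|D|\le\E[\one_{Y\le z}]\,\E[\gamma(U)e\one_{Y>z}]+\E[\gamma(U)\one_{Y>z}]\,\E[e\one_{Y\le z}].
\]
H\"older's inequality gives $\E[\gamma(U)e^j]\le W(s)$ for each $j$. If $|z|\ge1$, one of the two indicators is at most $Y^2/z^2$, which proves the first bound. The second follows from the Cauchy--Schwarz inequality and $\E[\gamma(U)\one_{Y>z}]=\psi_\gamma(1-F(z))\le1$.

For fixed $z$, the function $S_\tau=\PP_s^{\theta+\tau\Delta}(Y>z)$ is $C^1$. The measures are equivalent, so $S_\tau$ is identically $0$, identically $1$, or stays in a compact subset of $(0,1)$. On such a set $\psi_\gamma$ is Lipschitz, with derivative $\gamma(1-u)$ outside a countable set. The derivative $\dot S_\tau$ vanishes a.e.\ on the preimage of that countable set. Hence $\frac{\mathrm d}{\mathrm d\tau}\psi_\gamma(S_\tau)=\gamma(1-S_\tau)\dot S_\tau$ a.e. Integrate in $\tau$ and $z$, using \eqref{eq:dom} for Fubini's theorem.
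\end{proof}

\emph{Step 1: a one-period inequality.} Let $\xi$ be optimal for $Z_t^\theta$ at $s$, with spectrum $\gamma$. We have
\begin{gather*}
V_t(s;\theta')\ge R_\gamma(Z_t^{\theta'};\PP_s^{\theta'})-\beta_t(\gamma),\qquad
R_\gamma(Z_t^{\theta'};\PP_s^\theta)\ge\E_s^\theta[\xi Z_t^{\theta'}],\\
V_t(s;\theta)=\E_s^\theta[\xi Z_t^\theta]-\beta_t(\gamma).
\end{gather*}
Together with \eqref{eq:ftc}, these give
\begin{equation}\label{eq:key}
V_t(s;\theta')-V_t(s;\theta)\ge\E_s^\theta\big[\xi\big(V_{t+1}(s';\theta')-V_{t+1}(s';\theta)\big)\big]+\Delta\cdot\int_0^1A_s(\theta+\tau\Delta,Z_t^{\theta'},\gamma)\dd\tau.
\end{equation}
Exchanging $\theta$ and $\theta'$ and using backward induction, we find that $V_t(s;\cdot)$ is $W(s)$-Lipschitz on $K$.

\emph{Step 2: the sets $\Gg$.} Consider the pairs $(s,\gamma)\in\mathcal S\times L^1(0,1)$ for which $\gamma$ is a spectrum, $\beta_t(\gamma)<\infty$ and $R_\gamma(Z_t^\theta;\PP_s^\theta)-\beta_t(\gamma)=V_t(s;\theta)$. They form a Borel set, since $\beta_t$ is lower semicontinuous, and its sections are nonempty. The Jankov--von Neumann theorem gives a selection $s\mapsto\gamma_s$ that is Borel outside a null set for the law of $s_t$. Writing $Z=Z_t^\theta$, with distribution function $F$, put
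\[
\xi_t=\int_0^1\gamma_s\big((1-v)F(Z-)+vF(Z)\big)\dd v.
\]
This is $\E[\gamma_s(U)|x]$ for a uniform $U$ with $Z=q_Z(U)$. Thus $\E[\xi_tZ]=R_{\gamma_s}(Z)$ and $\rho_t^*(\xi_t)\le\beta_t(\gamma_s)$. So dual processes exist.

For any dual process, let $M_t=\xi_0\cdots\xi_{t-1}$ and $H=w(s_0)+\sum_te(s_t,x_t)$. Lemma~\ref{lem:bounds}(c), H\"older's inequality and iterated conditioning give
\begin{equation}\label{eq:Qmom}
\sup_{\theta\in K}\ \sup_\xi\ \E^\theta[M_TH^j]<\infty\quad\text{for every }j.
\end{equation}
With the bound on potentials, this shows that \eqref{eq:rec} is well defined. Let $F_t,D_t$ be the functions of Lemma~\ref{lem:measure} for $Z_t^\theta$ at $s_t$. Since $\varphi(y)=\int k(z)(\one_{y>z}-\one_{z_0>z})\dd z$, Fubini's theorem gives
\begin{equation}\label{eq:g0}
g_0=\sum_t\E^\theta\Big[M_t\int_\R k_t(z)D_t(z)\dd z\Big].
\end{equation}
By \eqref{eq:dom}, the set $\Gg(\theta)$ is bounded.

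For fixed $\xi$, write $k_t=k_t^-+\alpha_t(k_t^+-k_t^-)$, where $k_t^\pm$ are the extreme slopes in \eqref{eq:slope} and $0\le\alpha_t\le1$. The map $\alpha\mapsto g_0$ is affine and weak-$*$ continuous. Hence $\Gg(\theta,\xi)$ is convex and compact.

To see that $\Gg(\theta)$ is convex, take $(\xi,k)$, $(\xi',k')$ and $\lambda\in[0,1]$. At period $t$, mix the two pairs with the $\Ff_t$-measurable weight $\lambda M_t/(\lambda M_t+(1-\lambda)M_t')$, chosen arbitrarily if the denominator vanishes. Optimality and \eqref{eq:sign} are preserved. Both $M_t$ and $M_tk_t$ are then mixed with weight $\lambda$, and so is $g_0$.

\emph{Step 3: proof of (i).} Fix a dual process at $\theta$, with spectra $\gamma_t$. Let $\theta_n\to\theta$ with $h_n=(\theta_n-\theta)/|\theta_n-\theta|\to h$. Multiply \eqref{eq:key} by $M_t$, take expectations and sum over $t$. The value differences telescope, leaving
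\[
\frac{J(\theta_n)-J(\theta)}{|\theta_n-\theta|}\ge\sum_t\E^\theta\Big[M_t\int_0^1\!\!\int_\R\gamma_t(F_t^{n,\tau}(z))\,D_t^{n,\tau}(z)\cdot h_n\dd z\dd\tau\Big].
\]
Here $F_t^{n,\tau},D_t^{n,\tau}$ correspond to $Z_t^{\theta_n}$ under the parameter $\theta+\tau(\theta_n-\theta)$. By Lemma~\ref{lem:bounds}(a,b), they converge to $F_t,D_t$ at each continuity point $z$ of $F_t$. There are three cases:
\begin{itemize}
\item If $0<F_t(z)<1$, all limit points of $\gamma_t(F_t^{n,\tau}(z))$ lie in $[k_t^-(z),k_t^+(z)]$.
\item If $F_t(z)=0$, the integrand tends to zero because $D_t(z)=0$ and $\gamma_t(u)\le1/(1-u)$.
\item If $F_t(z)=1$, it tends to zero by the second bound in \eqref{eq:dom}.
\end{itemize}
The lower limit of the integrand is therefore at least $\min\{k_t^-D_t\cdot h,\ k_t^+D_t\cdot h\}$, and a measurable slope attains this minimum. Fatou's lemma applies by \eqref{eq:dom} and \eqref{eq:Qmom}, and yields
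\begin{equation}\label{eq:lower}
\liminf_n\frac{J(\theta_n)-J(\theta)}{|\theta_n-\theta|}\ge\min_{g\in\Gg(\theta,\xi)}g\cdot h.
\end{equation}
If $J$ is differentiable at $\theta$, the left side is $\nabla J(\theta)\cdot h$. As $h$ is an arbitrary unit vector, no hyperplane strictly separates $\nabla J(\theta)$ from the convex compact set $\Gg(\theta,\xi)$. Together with Rademacher's theorem, this proves (i).

\emph{Step 4: limits of dual processes.} In this step and the next, we show that $\theta_n\to\theta$, $g^n\in\Gg(\theta_n)$ and $g^n\to g$ imply $g\in\Gg(\theta)$. Let $(\xi^n,k^n)$ produce $g^n$. Put $\QQ_n=M_T^n\cdot\PP^{\theta_n}$, and let $m_t^n$ be its density on $\Ff_t$ with respect to $\PP^\theta$. With $l_t^n=\pi^{\theta_n}(a_t|s_t)/\pi^\theta(a_t|s_t)$, we have $m_{t+1}^n=m_t^n\xi_t^nl_t^n$ and $l_t^n\to1$ a.s.

By Markov's inequality, $\QQ_n(\xi_t^n>v)\le\QQ_n(w(s_t)>r)+\omega_r(1/v)$. By \eqref{eq:Qmom} and Lemma~\ref{lem:bounds}(c), the left side tends to zero as $v\to\infty$, uniformly in $n$. On the event that all $\xi_t^n\le v$, we have $m_T^n\le v^T\prod_tl_t^n$, and this product converges in $L^1(\PP^\theta)$ by Scheff\'e's lemma. Hence $(m_T^n)$ is uniformly integrable.

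Along a subsequence, each $m_t^n$ thus converges weakly in $L^1$ to $M_t$, where $M$ is a nonnegative martingale with $M_0=1$. Put $\QQ=M_T\cdot\PP^\theta$. By Egorov's theorem, weak $L^1$ convergence is preserved under multiplication by uniformly bounded, a.e.\ convergent factors. Truncation and \eqref{eq:Qmom} then give
\begin{equation}\label{eq:pass}
f_n\to f\text{ a.s.},\quad|f_n|\le CH^C\quad\Longrightarrow\quad\E^{\QQ_n}f_n\to\E^\QQ f.
\end{equation}
For a bounded Borel function $Y$ of the transition and $E\in\Ff_t$, optimality of $\xi_t^n$ gives
\[
\E^{\QQ_n}\Big[\one_E\Big(\rho_t(Y;\PP_{s_t}^{\theta_n})-Y(x_t)-V_t(s_t;\theta_n)+Z_t^{\theta_n}\Big)\Big]\ge0.
\]
We pass to the limit using \eqref{eq:cont} and \eqref{eq:pass}. Almost surely on $\{M_t>0\}$, the density $\xi_t=M_{t+1}/M_t$ therefore satisfies
\[
\E_{s_t}^\theta[\xi_tY]-\rho_t(Y;\PP^\theta_{s_t})\le\E_{s_t}^\theta[\xi_tZ_t^\theta]-V_t(s_t;\theta)<\infty.
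\]
This holds simultaneously for all rational simple functions on a countable generating algebra. By bounded a.s.\ approximation it holds for all bounded $Y$, so $\xi_t$ is optimal. On $\{M_t=0\}$, use any fixed dual process and slopes. We obtain a dual process at $\theta$ whose products are $M_t$.

\emph{Step 5: limits of slopes.} Fix $t$, and let $F_t^n,D_t^n$ be the analogues of $F_t,D_t$ at $\theta_n$. On pairs of a trajectory and a level $z$, with the measure $\PP^\theta\otimes\mathrm dz$, define
\[
\Ee=\{0<F_t(z)<1\},\qquad
\Ee_j=\Ee\cap\big\{w(s_t)\le j,\ |z|\le j,\ \tfrac1j\le F_t^n(z)\le1-\tfrac1j\ \text{for all }n\ge j\big\}.
\]
The sets $\Ee_j$ have finite measure and increase to $\Ee$ up to a null set. On $\Ee_j$ we have $k_t^n\le j$ for $n\ge j$. Along a diagonal subsequence, $m_t^nk_t^n$ therefore converges weakly on each $\Ee_j$ to an $\Ff_t\otimes\mathcal B(\R)$-measurable limit between $0$ and $jM_t$. Write this limit as $M_tk_t$, and set $k_t=0$ outside $\Ee$.

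On $\Ee_j$, condition \eqref{eq:sign} gives
\[
\frac{m_{t+1}^n-l_t^n\,m_t^nk_t^n(z)}{1+l_t^n}\ \operatorname{sgn}(Z_t^{\theta_n}-z)\ge0.
\]
The coefficients of $m_{t+1}^n$ and $m_t^nk_t^n$ are bounded and converge a.e. Hence $(M_{t+1}-M_tk_t(z))(Z_t^\theta-z)\ge0$ a.e.\ on $\Ee$, so $k_t$ is a slope for $\xi_t$.

The $t$-th term of $g^n$ in \eqref{eq:g0} is $\E^\theta\int m_t^nk_t^nD_t^n\dd z$. We split it into three parts.
\begin{itemize}
\item On $\Ee_j$, we have $D_t^n\to D_t$ a.e.\ and boundedly. This part converges to $\E^\theta\int\one_{\Ee_j}M_tk_tD_t\dd z$.
\item On $\Ee\setminus\Ee_j$, the upper limit of its norm is at most $\E^\QQ\big[W(s_t)\int\one_{\Ee\setminus\Ee_j}(1+z^2)^{-1}\dd z\big]$, by \eqref{eq:dom} and \eqref{eq:pass}. This tends to zero as $j\to\infty$.
\item Outside $\Ee$, we have $k_t^n|D_t^n|\to0$ a.e.\ as in Step 3, now using Lemma~\ref{lem:bounds}(c) when $F_t(z)=1$. This part tends to zero by \eqref{eq:dom} and \eqref{eq:pass}.
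\end{itemize}
Thus $g$ is the value of \eqref{eq:g0} for $(\xi,k)$.

\emph{Step 6: conclusion.} Taking $\theta_n=\theta$ shows that $\Gg(\theta)$ is closed, hence compact. By (i) and Steps 4--5, it contains all limits of nearby gradients. It is convex, so (ii) follows.

Under the hypothesis of (iii), each $\Gg(\theta,\xi)$ is a singleton. By \eqref{eq:lower}, its element is a Fr\'echet subgradient. Hence $\Gg(\theta)\subset\partial J(\theta)$, and the lower directional derivative is at least $\max_{g\in\Gg(\theta)}g\cdot h$. By (ii), the upper directional derivative is at most this number.
\end{proof}

When the supports have gaps, as they do on finite spaces, part (i) does not say which slopes to use. The next result determines the gradient in that case as well. Define
\[
\Phi(\theta_1,\theta_2)=\rho_t\big(Z_t^{\theta_2};\PP_s^{\theta_1}\big),\qquad
\Phi'(\theta;h)=\lim_{\tau\downarrow0}\frac{\Phi(\theta+\tau h,\theta)-\Phi(\theta,\theta)}{\tau}.
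\]
Thus $\Phi'$ is the one-period derivative computed with a frozen value function.

\begin{theorem}[Recursion almost everywhere]\label{thm:ae}
Let Assumptions~\ref{as:basic} and~\ref{as:mom} hold, and fix $t$ and $s$. For a.e.\ $\theta$, the derivatives below exist, those of $V_{t+1}$ for $\PP_s^\theta$-a.e.\ $s'$, and for all $h\in\R^d$,
\begin{equation}\label{eq:ae}
\nabla_\theta V_t(s;\theta)\cdot h=\Phi'(\theta;h)+\min_{\xi\text{ optimal for }Z_t^\theta}\E_s^\theta\big[\xi\,\nabla_\theta V_{t+1}(s';\theta)\cdot h\big].
\end{equation}
Suppose in addition that $\rho_t(Y)=\inf_\lambda\E[\ell_\lambda(Y)]$ for some family of Borel functions $\ell_\lambda$. At the same parameters, for every optimal $\xi$ and every minimizing $\lambda$ such that $\ell_\lambda(Z_t^\theta)$ is bounded by a polynomial in $e$,
\begin{equation}\label{eq:any}
\nabla_\theta V_t(s;\theta)=\E_s^\theta\big[\ell_\lambda(Z_t^\theta)\,\nabla_\theta\log\pi^\theta(a|s)+\xi\,\nabla_\theta V_{t+1}(s';\theta)\big].
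\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
Work in the interior of a closed ball $K\subset\Theta$. The function $\Phi$ is Lipschitz on $K\times K$. In $\theta_1$, this follows from \eqref{eq:ftc} with a spectrum that is optimal at either endpoint. In $\theta_2$, it follows from the subgradient inequality and Step 1 above.

The null sets of $\PP_s^\theta$ do not depend on $\theta$. By the theorems of Rademacher and Fubini, for a.e.\ $\theta$ the function $V_t(s;\cdot)$ and almost all the functions $V_{t+1}(s';\cdot)$ are differentiable at $\theta$. Fix such a $\theta$ and $|h|\le1$. Then
\[
Z_t^{\theta-\tau h}=Z_t^\theta-\tau\nabla V_{t+1}\cdot h+\tau r_\tau,
\]
where $r_\tau$ is moderate and tends to zero a.s. For any density $\xi$ with spectrum in $\Gamma_s$ and any $\delta>0$, the Cauchy--Schwarz inequality gives
\[
\E_s^\theta[\xi|r_\tau|]\le\delta+W(s)\,\omega_{w(s)}\big(\PP_s^\theta(|r_\tau|>\delta)\big)^{1/2}.
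\]
By the subgradient inequality, dropping $\tau r_\tau$ changes the risk by $o(\tau)$. So \eqref{eq:max} yields
\begin{equation}\label{eq:second}
\frac{\Phi(\theta,\theta)-\Phi(\theta,\theta-\tau h)}{\tau}\longrightarrow v(\theta):=\min_\xi\E_s^\theta[\xi\,\nabla V_{t+1}\cdot h]\quad\text{as }\tau\downarrow0.
\end{equation}

The quotient is continuous in $(\theta,\tau)$. By the theorems of Egorov and Lusin, almost all of $K$ is covered by countably many compact sets $K'$ on which \eqref{eq:second} is uniform and $v$ is continuous. Let $\theta\in K'$ be a density point of $K'$ at which $V_t(s;\cdot)$ is differentiable. There are points $\theta_\tau\in K'$ with $\theta_\tau=\theta+\tau h+o(\tau)$. Since $\Phi$ is Lipschitz,
\begin{align*}
\Phi(\theta+\tau h,\theta)&=\Phi(\theta_\tau,\theta_\tau-\tau h)+o(\tau)=V_t(s;\theta_\tau)-\tau v(\theta_\tau)+o(\tau)\\
&=V_t(s;\theta)+\tau\big(\nabla V_t(s;\theta)\cdot h-v(\theta)\big)+o(\tau).
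\end{align*}
This proves \eqref{eq:ae} outside one null set for a countable dense set of directions. Lipschitz continuity and positive homogeneity extend it to all $h$.

For the last claim, $\Phi(\theta',\theta)\le\E_s^{\theta'}[\ell_\lambda(Z_t^\theta)]$, with equality at $\theta'=\theta$. By Lemma~\ref{lem:bounds}(a) and \eqref{eq:ae}, the inner product of $h$ with the left side of \eqref{eq:any} is at most its inner product with the right side. This holds for both $h$ and $-h$, which gives equality.
\end{proof}

For the CVaR and the entropy-penalized CVaR, take $\ell_\lambda(z)=\lambda+\max_{0\le y\le1/\alpha}\{y(z-\lambda)-\nu y\log y\}$ with $\nu\ge0$. At a saddle-point, $\ell_\lambda(Z)=\lambda+\xi(Z-\lambda-\nu\log\xi)$. Thus \eqref{eq:any} recovers the formulae of \citet{CJ21} for these risk measures. It shows that any saddle-point is valid at almost every parameter, also on general spaces and with unbounded scores.

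On finite spaces, the proof of \eqref{eq:ae} does not need law invariance. It applies to any convex risk measures $\rho_t(Y;\PP)$ that are locally Lipschitz in $(Y,\PP)$.

\section{Actor-Critic Algorithm}\label{sec:alg}

We keep the nested simulation of \citet{CJ21} and change the actor in two ways. Potentials are computed by sorting. The next state is drawn from the inner sample with the optimal weights, which accounts for the term $\xi_tg_{t+1}$ in \eqref{eq:rec}.

\subsection{Update of the Policy}

At the current parameter $\theta$, the \emph{critic} supplies functions $\hat V_t$, with $\hat V_T=0$. Starting from $s_0$, the \emph{actor} does the following for $t=0,\dots,T-1$.
\begin{enumerate}
\item Draw $n$ fresh independent transitions $(a^i,s^i)$ from $\PP_{s_t}^\theta$. Let $\sigma^i$ be their scores, with average $\bar\sigma$, and let $\hat Z^i=c(s_t,a^i,s^i)+\hat V_{t+1}(s^i)$.
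\item By any Borel rule, choose a density $\hat\xi$ that is optimal for $\hat Z$ under the uniform law $\hat\PP$ on $\{1,\dots,n\}$. Relabel so that $\hat Z^i$ and $\hat\xi^i$ are both nondecreasing, as \eqref{eq:comon} allows.
\item Compute $\hat\varphi^i=\sum_{j=2}^i\hat\xi^j(\hat Z^j-\hat Z^{j-1})$ and $\hat A_t=\frac1n\sum_i\hat\varphi^i(\sigma^i-\bar\sigma)$.
\item Set $s_{t+1}=s^i$ with probability $\hat\xi^i/n$.
\end{enumerate}
It then updates $\theta\leftarrow\theta-\eta\hat g$, where $\hat g=\sum_t\hat A_t$.

\subsection{Convergence}

\begin{assumption}\label{as:alg}
We have $\Theta=\R^d$. There are $b,B,L\ge1$ and $\kappa>0$ such that, for all $t,s,\theta,\theta'$:
\begin{enumerate}
\item[(a)] $|Z_t^\theta|\le b$, $|\sigma^\theta|\le B$ and $|\sigma^\theta-\sigma^{\theta'}|\le B^2|\theta-\theta'|$;
\item[(b)] $|\rho_t(Y)-\rho_t(Y')|\le L\,\E|Y-Y'|$ whenever $|Y|,|Y'|\le3b$;
\item[(c)] the law of $Z_t^\theta$ under $\PP_s^\theta$, with distribution function $F$, is at least $\kappa\min\{F(z),1-F(z)\}\dd z$ as a measure.
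\end{enumerate}
\end{assumption}

Condition (c) permits atoms and can be enforced by a small perturbation. Suppose that $|c|\le1$ and each $\rho_t$ is $L$-Lipschitz on $L^1$. With probability $\zeta$, add to each cost an independent uniform variable on $[-2T,2T]$. This changes $J$ by at most $L\zeta T^2$. By monotonicity and translation invariance, the rest of the cost-to-go lies in an interval of length $2T$. On this interval, the absolutely continuous part of the law has density at least $\zeta/(4T)$. Outside it, the tail probability is at most $2T$ times the density. So (c) holds for the perturbed problem with $\kappa=\zeta/(2T)$.

\begin{theorem}[Convergence of the actor]\label{thm:alg}
Let Assumptions~\ref{as:basic} and~\ref{as:alg} hold, and put $\Lambda=26\,TLB^2(bT+1/\kappa)$ and $G=8bBT$. Then $J+\frac\Lambda2|\cdot|^2$ is convex.

Run $N$ updates with $\eta=\sqrt{2b/(\Lambda G^2N)}$. Suppose that at each iterate $\theta_j$ the critic satisfies $\sup_{t,s}|\hat V_t(s)-V_t(s;\theta_j)|\le\varepsilon\le1$. Let $y_j$ minimize $J(y)+\Lambda|y-\theta_j|^2$, and put $r_j=2\Lambda|y_j-\theta_j|$. Then $\operatorname{dist}(0,\partial J(y_j))\le r_j$ and
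\[
\frac1N\sum_{j=0}^{N-1}\E[r_j^2]\le8G\sqrt{\frac{2b\Lambda}{N}}+8\Lambda^2\Big(\frac1{\sqrt n}+\varepsilon\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Assumption~\ref{as:mom} holds with $w=1$. If $\xi$ is optimal for a variable $Y$ bounded by $2b$, then $b\,\E[\xi\one_E]\le\rho_t(Y+b\one_E)-\rho_t(Y)\le Lb\,\PP(E)$ for every event $E$. Hence $\xi\le L$.

Since $\gamma(u)(1-u)\le1$, we have $|A_s(\theta,Y,\gamma)|\le2bB$ for $|Y|\le b$. By \eqref{eq:key}, each $V_t(s;\cdot)$ is therefore $2bBT$-Lipschitz.

For a probability $\PP$, a bounded mean-zero vector $\sigma$ and a bounded $Y$, write $A[\PP,\sigma,Y]=\int\gamma(F)D\dd z$ as in \eqref{eq:A}. For the spectrum $\hat\gamma$ of $\hat\xi$, we have $\hat A_t=A[\hat\PP,\sigma-\bar\sigma,\hat Z]$. The same estimate as above gives $|\hat g|\le G$. We need the following stability result.

\begin{lemma}\label{lem:stab}
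For any spectrum $\gamma\le L$,
\begin{equation}\label{eq:s1}
\big|A[\PP,\sigma,Y]-A[\PP,\sigma,\tilde Y]\big|\le3L\|\sigma\|_\infty\|Y-\tilde Y\|_\infty.
\end{equation}
If $|Y|\le b$, $|\sigma|\le B$ and the law of $Y$ under $\PP$ satisfies Assumption~\ref{as:alg}(c), then
\begin{equation}\label{eq:s2}
\big|A[\PP,\sigma,Y]-A[\tilde\PP,\tilde\sigma,Y]\big|\le\frac{2BL}{\kappa}\|F-\tilde F\|_\infty+L\int_{-b}^b|D-\tilde D|\dd z.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Extend $\gamma$ to $\R$ by its limits at $0$ and $1$. Any nondecreasing $f:\R\to[0,L]$ satisfies $\int(f(z+u)-f(z-u))\dd z\le2Lu$ for $u\ge0$.

For \eqref{eq:s1}, let $u=\|Y-\tilde Y\|_\infty$. Both distribution functions lie between $F(z-u)$ and $F(z+u)$. So the $L$-Lipschitz functions $\varphi(y)=\int_0^y\gamma(F)$ and $\tilde\varphi(y)=\int_0^y\gamma(\tilde F)$ differ by at most $2Lu$. The two values of $A$ are $\E[\varphi(Y)\sigma]$ and $\E[\tilde\varphi(\tilde Y)\sigma]$, and the bound follows.

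For \eqref{eq:s2}, let $u=\|F-\tilde F\|_\infty$ and $\chi(v)=\gamma(v+u)-\gamma(v-u)$. We have $|D|\le B\min\{F,1-F\}$. If $Y=q_Y(U)$, then $F(Y)=U$ a.s.\ outside the atoms of $Y$. The nonatomic part of the law still satisfies the lower bound in (c), so
\[
\int|\gamma(F)-\gamma(\tilde F)|\,|D|\dd z\le B\int\chi(F)\min\{F,1-F\}\dd z\le\frac B\kappa\,\E[\chi(U)]\le\frac{2BLu}{\kappa}.
\]
The remaining term is $\int\gamma(\tilde F)(D-\tilde D)\dd z$, whose integrand vanishes outside $[-b,b]$.
\end{proof}

Fix $t$, $s_t=s$, $\theta$ and $\theta'=\theta+\Delta$. Write $Z=Z_t^\theta$, $Z'=Z_t^{\theta'}$, $\delta=n^{-1/2}+\varepsilon\le2$ and $\Xi=LB^2(bT+1/\kappa)$. Let $d_1$ and $d_1'$ be the $1$-Wasserstein distances between the laws under $\PP_s^\theta$ and $\hat\PP$ of $Z$ and $Z'$ respectively. Each is the integral over $[-b,b]$ of the error of an empirical distribution function, so each has mean at most $b/\sqrt n$.

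Put $\bar A=\int_0^1A_s(\theta+\tau\Delta,Z',\hat\gamma)\dd\tau$. By \eqref{eq:ftc} and the optimality of $\hat\xi$,
\begin{align}
V_t(s;\theta')&\ge R_{\hat\gamma}(Z';\PP_s^\theta)-\beta_t(\hat\gamma)+\Delta\cdot\bar A\nonumber\\
&\ge\rho_t(\hat Z;\hat\PP)+\hat\E[\hat\xi(Z'-\hat Z)]-Ld_1'+\Delta\cdot\bar A\nonumber\\
&\ge V_t(s;\theta)+\hat\E[\hat\xi(Z'-Z)]-L(d_1+d_1')-2\varepsilon+\Delta\cdot\bar A.\label{eq:emp}
\end{align}

We pass from $\bar A$ to $\hat A_t$ in four replacements. The bounds of Lemma~\ref{lem:stab} do not depend on the spectrum, so they apply to the random $\hat\gamma$.
\begin{itemize}
\item Replacing $Z'$ by $Z$ costs at most $6LB^2bT|\Delta|$, by \eqref{eq:s1}.
\item Replacing $\theta+\tau\Delta$ by $\theta$ changes $F$ by at most $B|\Delta|$ and $D$ by at most $2B^2|\Delta|$. By \eqref{eq:s2}, it costs at most $LB^2(2/\kappa+4b)|\Delta|$.
\item Replacing $(\PP_s^\theta,\sigma^\theta)$ by $(\hat\PP,\sigma-\bar\sigma)$ costs at most $4LB(1/\kappa+b)/\sqrt n$ in mean, by \eqref{eq:s2}. Here $\E\|\hat F-F\|_\infty\le2/\sqrt n$ follows from the inequality $\PP(\|\hat F-F\|_\infty>u)\le2\exp(-2nu^2)$ of \citet{Massart90}. A variance bound gives $\E|\hat D(z)-D(z)|\le2B/\sqrt n$.
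\item Replacing $Z$ by $\hat Z$ costs at most $6LB\varepsilon$, by \eqref{eq:s1}.
\end{itemize}
Thus $\E|\bar A-\hat A_t|\le10\Xi|\Delta|+6\Xi\delta$. Since $|\Delta|\delta\le|\Delta|^2/2+\delta$, using $\hat A_t$ in \eqref{eq:emp} leaves a total error of mean at most $13\Xi|\Delta|^2+8\Xi\delta$.

By the rule for choosing $s_{t+1}$, the term $\hat\E[\hat\xi(Z'-Z)]$ is the conditional mean of $V_{t+1}(s_{t+1};\theta')-V_{t+1}(s_{t+1};\theta)$. Taking expectations and summing over $t$ gives
\begin{equation}\label{eq:model}
J(\theta')\ge J(\theta)+\E[\hat g]\cdot(\theta'-\theta)-\tfrac\Lambda2|\theta'-\theta|^2-\Lambda\delta\qquad\text{for all }\theta'.
\end{equation}
Take $\varepsilon=0$ and let $n\to\infty$ along a subsequence on which $\E[\hat g]$ converges. Then $J+\frac\Lambda2|\cdot|^2$ has a supporting affine function at every point, so it is convex. In particular $y_j$ is unique, and its optimality gives $2\Lambda(\theta_j-y_j)\in\partial J(y_j)$.

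Let $\Psi_j=J(y_j)+\Lambda|y_j-\theta_j|^2\in[-b,b]$, and let $\E_j$ condition on everything before the actor samples at $\theta_j$. Since $\Psi_j\le J(\theta_j)$, inequality \eqref{eq:model} gives
\[
\E_j[\hat g]\cdot(y_j-\theta_j)\le-\tfrac\Lambda2|y_j-\theta_j|^2+\Lambda\delta.
\]
Therefore
\[
\E_j[\Psi_{j+1}]\le J(y_j)+\Lambda\,\E_j|y_j-\theta_j+\eta\hat g|^2\le\Psi_j-\tfrac\eta4r_j^2+2\Lambda^2\eta\delta+\Lambda\eta^2G^2.
\]
Summing over $j$ bounds the average of $\E[r_j^2]$ by $8b/(\eta N)+4\Lambda\eta G^2+8\Lambda^2\delta$. Substituting $\eta$ completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{CVaR Example}\label{ssec:cvar}

Take one period, actions $\{0,1\}$, cost $c=a$ and $\pi^\theta(1)=\theta\in(0,1)$. For the CVaR with envelope $0\le\xi\le1/\alpha$, we have $J(\theta)=\min\{\theta/\alpha,1\}$. At $\theta=\alpha$, every $\lambda\in[0,1]$ is a Lagrange multiplier, and the saddle-point formula returns $(1-\lambda)/\alpha$. So that formula cannot hold at every parameter. In our notation, the slope on the gap $(0,1)$ ranges over $[0,1/\alpha]$, and $\Gg(\alpha)=\partial J(\alpha)=[0,1/\alpha]$.

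\subsection{Arbitrary Lipschitz Example}

Law-invariant risk measures need not be concave in the distribution \citep{AS13}. In fact, they can produce any behavior that a Lipschitz function can have.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\Theta=(-1,1)^d$. There are a one-period problem with $d+2$ actions, a positive analytic policy, and constants $C_d$ and $\epsilon_d>0$ with the following property. For every $f:\Theta\to[0,1]$ that is $1$-Lipschitz in the $\ell^1$ norm, some law-invariant coherent risk measure, $3$-Lipschitz on $L^1$, gives
\[
J(\theta)=C_d+\epsilon_df(\theta)\quad\text{for all }\theta\in\Theta.
\]
At each $\theta$, there is an optimal density with zero penalty that depends on $f$ only through $f(\theta)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\varsigma=1/(d+2)$, $u_i=1-i\varsigma$ and $\psi(u)=2u-u^2$. For $\theta\in\Theta$, write $\theta_{d+1}=-\sum_{i\le d}\theta_i$. Put $S_0=1$, $S_{d+2}=0$ and
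\[
S_i(\theta)=\psi^{-1}\big(\psi(u_i)+\delta\theta_i\big),\qquad1\le i\le d+1.
\]
Here $\delta\in(0,1]$ is small enough that these are defined and $|S_i-u_i|\le\varsigma/4$. Action $i\in\{0,\dots,d+1\}$ has cost $i$ and probability $S_i(\theta)-S_{i+1}(\theta)$. The sum $C_d=\sum_{i=1}^{d+1}\psi(S_i(\theta))$ does not depend on $\theta$. Let $\epsilon_d=\delta\varsigma/4$.

For $y\in\Theta$, interpolate $\psi$ linearly between the knots $S_i(y)$. The interpolant is concave, with derivative in $[3\varsigma/4,2]$. Raise its value at every interior knot by $\epsilon_df(y)/(d+1)$, and call the result $\psi^y$. This increases the derivative on the first segment and decreases it on the last, each by at most $2\epsilon_d\le\varsigma/2$. The other derivatives do not change. Hence $\psi^y=\psi_{\gamma_y}$ for a spectrum $\gamma_y\le3$.

The risk measure $\rho=\sup_yR_{\gamma_y}$ is law-invariant, coherent and $3$-Lipschitz on $L^1$. Its value function is $J(\theta)=\sup_y\sum_{i=1}^{d+1}\psi^y(S_i(\theta))$.

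Between consecutive knots $u<v$, the interpolant of $\psi$ equals $\psi(z)-(z-u)(v-z)$. The point $S_i(\theta)$ lies in a segment with endpoint $S_i(y)$, at distance at least $\varsigma/2$ from the other endpoint. Also $|S_i(\theta)-S_i(y)|\ge\delta|\theta_i-y_i|/2$, because $\psi$ is $2$-Lipschitz. It follows that
\[
\sum_{i=1}^{d+1}\psi^y(S_i(\theta))\le C_d+\epsilon_df(y)-\epsilon_d\|\theta-y\|_1\le C_d+\epsilon_df(\theta),
\]
with equality at $y=\theta$.

Finally, let $\xi(i)$ be the derivative of $\psi^\theta$ between $S_{i+1}(\theta)$ and $S_i(\theta)$. This density has spectrum $\gamma_\theta$ and zero penalty, and it is optimal. It depends on $f$ only through $f(\theta)$.
\end{proof}

So local Lipschitz continuity in Theorem~\ref{thm:main} cannot be improved. The exceptional null set in Theorem~\ref{thm:ae} can contain the nondifferentiability set of any Lipschitz function on the cube. Without the hypothesis of Theorem~\ref{thm:main}(iii), even one-sided derivatives can fail to exist.

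Now take two affine functions $f$ that agree at $\theta$ and have different gradients. They give the same policy, costs, optimal density and penalty, but different values of $\nabla J(\theta)$. Hence no rule based on these data alone can select the slopes on gaps in Theorem~\ref{thm:main}(i).

\section{Discussion}\label{sec:discussion}

Policy gradients for dynamic convex risk measures do not require a description of the risk envelope. With connected supports, an optimal density and one integration give a subgradient at every parameter. With gaps, the formula still represents the gradient, and Theorem~\ref{thm:ae} determines it almost everywhere.

Our hypotheses are not weaker than those of \citet{CJ21} in every respect. We use law invariance, continuity of the score in $\theta$, and moments of all orders. Theorem~\ref{thm:alg} takes the accuracy of the critic as given and does not count the samples needed to reach it. It also guarantees only approximate stationarity, which does not imply global optimality for these objectives \citep{Huang21}. We do not claim that its dependence on $n$ and $\varepsilon$ is optimal.

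\end{document}
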